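# A Sharp Step Size Threshold for Adaptive TTL-Based Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The d-TTL algorithm of Basu et al. tunes a cache's time-to-live (TTL) to meet a hit rate target. It was analyzed with a decaying step but evaluated with a hand-tuned constant step. We ask how large the constant step can be. The obstacle is that a TTL is fixed when it is stamped on an object, so the TTL is also the delay in its own feedback loop.

Let $K$ be the step times the largest request rate per unit of log reuse time. We work in the regime of small steps and high load, with possibly non-stationary traffic whose correct TTL stays in a given band. If $K\le 3/2$, then from every initial state d-TTL tracks the band, with an error that vanishes as the band narrows. This fails for every $K>3/2$. For Poisson traffic of total rate $\lambda$, a step $\eta$ with $\eta\lambda\le 3e/2$ is safe for every popularity law, and no constant above $\pi e/2$ is. For large $\eta\lambda$ we give traffic on which d-TTL meets its target but uses $\Theta(\eta\lambda)$ times the space of a fixed TTL. Finally, evicting objects by their age against the current TTL restores tracking for every $K$.

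## I. Introduction

A TTL cache keeps each object for a set time after its latest request. Longer TTLs give more hits and take more space. The d-TTL algorithm [1] searches for the TTL that yields a target hit rate by raising the TTL after each miss and lowering it after each hit. With decaying steps, it converges almost surely for feasible targets under a broad stochastic traffic model.

A decaying step eventually stops following the traffic. The experiments in [1] therefore use a constant step, chosen by hand. In one of them, a tenfold increase of the step leaves the hit rate unchanged and enlarges the cache by half. This raises our question: *how large can the constant step be, and what is lost when it is too large?*

**The TTL is its own feedback delay.** If the TTL moves from 100 to 101 seconds, no request notices for the next 100 seconds. A decaying step hides this delay, because the TTL eventually moves very little during one lifetime. With a constant step $\eta$ and request rate $\lambda$, a TTL of size $\theta$ can move by order $\eta\lambda\theta$ during one lifetime. The relevant quantity is thus $\eta\lambda$, which is about $6.5$ in the main experiments of [1]. The analysis must handle large excursions of a variable that sets its own delay.

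### A. Main Contributions

1) **A sharp threshold.** Consider traces with small fluctuations on which the correct TTL stays in a band $[a,b]$ (Assumption 1). If the gain satisfies $K\le3/2$, d-TTL tracks the band from every initial state, with an explicit error that vanishes as $b/a\to1$ (Theorem 1). The threshold does not depend on the size of the TTL or on the truncation level. The constant $3/2$ cannot be increased (Theorem 2).

2) **Stationary traffic.** For Poisson requests and small $\eta$, the rule $\eta\lambda\le 3e/2\approx4.08$ is safe for all popularity laws (Corollary 1). In the fluid limit, the correct TTL is unstable once the gain there exceeds $\pi/2$ (Theorem 3). So the best universal Poisson constant is at most $\pi e/2\approx4.27$. We do not determine it exactly.

3) **The price of a large step.** With a large enough truncation level, the hit rate target is met at every gain. However, the worst-case space overhead grows linearly in $\eta\lambda$ (Theorem 4).

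4) **A remedy.** Changing only the eviction rule gives tracking under Assumption 1 for every $K$ (Theorem 5).

### B. Notations

We write $x^+=\max(x,0)$, $|I|$ for the length of an interval $I$, and "a.e." for Lebesgue almost everywhere. Since d-TTL treats content types separately, we consider one type.

## II. System Model and Definitions

### A. Content Request Model

A *trace* is a locally finite sequence of requests at distinct real times $A(l)$. The *gap* $X(l)\in(0,\infty]$ is the time since the previous request for the same object. The weight $w(l)$ is $1$ for object hit rates and the object size for byte hit rates.

Fix a target $h\in(0,1)$, a truncation level $L$ and a step $\eta>0$. For a time interval $I$ and a set $J$ of gaps, define

$$N(I,J)=\eta\sum_l w(l)\,\mathbb 1\{A(l)\in I,\ X(l)\in J\},\qquad N(I)=N(I,(0,\infty]).$$

We call $\eta w(l)$ the *mass* of request $l$. The *surplus* of a fixed TTL $x$ on $I$ is its mass of hits in excess of the target:

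$$S_x(I)=N(I,(0,x])-hN(I).$$

**Assumption 1 (Regular traffic).** Fix $0<a<b<L$, $K,G,c>0$ and $T_0\ge0$. A trace is *$\xi$-regular* on a time window $W\subset(0,\infty)$ if the following hold for every interval $I\subset W$.

- **(A1)** $N(I)\le G|I|+\xi$.
- **(A2)** $N(I,(x,y])\le K|I|\ln(y/x)+\xi$ for all $0<x<y\le L$.
- **(A3)** Both $S_b(I)$ and $-S_a(I)$ are at least $c(|I|-T_0)^+-\xi$.

We call $K$ the *gain* and put $\delta=b/a-1$.

*Remark 1.* Condition (A3) says that the TTL $b$ is always long enough and the TTL $a$ is never too long, strictly so over long intervals. The slack $\xi$ absorbs discreteness and random fluctuations. By (A1), each request has mass at most $\xi$. The request rate and the gap distribution may change over time in any way consistent with (A1)–(A3).

**Assumption 2 (Poisson traffic).** Weights are $1$. Recurring objects $i$ are requested by independent Poisson processes on $\mathbb R$ with rates $\lambda_i$. A further independent Poisson stream, possibly of rate zero, carries objects that are requested only once. The total rate is $\lambda<\infty$.

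Under Assumption 2, a fixed TTL $x$ has hit rate $F(x)=\sum_i(\lambda_i/\lambda)(1-e^{-\lambda_ix})$.

### B. Hit Rate and Normalized Size

We use the metrics of [1]. The *hit rate* is the limit inferior of the weighted fraction of requests that hit. The *normalized size* is the limit superior of the byte-seconds of storage used per requested byte.

Changing the TTL stamped on a request by $\varepsilon$ changes its storage time by at most $\varepsilon$. Our objective is therefore to keep the TTL near $[a,b]$.

## III. Adaptive TTL-Based Algorithms

### A. Dynamic TTL (d-TTL) with a Constant Step

*1) Structure.* Let $\theta(t)$ be the TTL after all requests up to time $t$ have been processed. Put $Y(l)=1$ for a hit and $Y(l)=0$ for a miss. Each request at a positive time triggers the update

$$\theta\leftarrow\min\{L,\ (\theta+\eta w(l)(h-Y(l)))^+\}.\tag{1}$$

The requested object is then stamped with the new TTL, so

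$$Y(l)=\mathbb 1\{X(l)\le\theta(A(l)-X(l))\}.$$

This is Algorithm 1 of [1], with a constant step measured in units of $\theta$. The initial state is a *history* $\theta:(-\infty,0]\to[0,L]$. The empty cache has history $0$.

*2) Key Insights.* Suppose that mass arrives at rate $g$, and that mass with gap $x$ arrives with density $\rho(t,x)$. The *fluid model* of (1) is

$$\theta'(t)=\Phi(t):=hg-\int_0^L\rho(t,x)\,\mathbb 1\{\theta(t-x)\ge x\}\,dx,\tag{2}$$

with reflection at $0$ and $L$. Lemma 4 justifies this model for bounded $\rho$.

Each gap $x$ acts as a switch with threshold $x$ and the *constant* delay $x$. This view remains valid when the TTL falls so fast that objects expire out of order. Condition (A2) becomes $x\rho(t,x)\le K$, which bounds the product of each switch's strength and its delay.

### B. Window TTL (w-TTL)

The algorithm w-TTL also uses (1), but it stamps nothing. It evicts an object as soon as the time since its last request exceeds the *current* value of $\theta$. This is Denning's working set rule [5], with the window driven by (1).

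## IV. Analysis of Adaptive TTL-Based Algorithms

### A. Main Results

For $K\le3/2$, define

$$\omega=\min\left\{\frac{4\delta}{1-(2K/3)^2},\ 16\,\delta^{1/3}\right\},$$

where the first term is infinite when $K=3/2$.

**Theorem 1 (Tracking).** *Fix $h$, $L$ and the parameters of Assumption 1, with $K\le3/2$. For each $\varepsilon>0$ there are $\xi,T>0$ such that the following holds for every step, history and trace. If the trace is $\xi$-regular on $[t-T,t]$, then d-TTL satisfies*

$$|\theta(t)/b-1|\le\omega+\varepsilon.$$

The constants $\xi$ and $T$ come from a compactness argument and are not explicit.

**Theorem 2 (Sharpness).** *Let $h=1/4$, $L=2$ and $G=T_0=8$. For every $K>3/2$ there is $p>0$ with the following property. For all $0<a<1<b<2$ there is $c>0$ such that, for all $\xi,T>0$, some step, unit-weight trace and time $t$ satisfy both of these conditions:*

- *The trace is $\xi$-regular on $[t-T,t]$.*
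- *d-TTL, started from an empty cache, has $\theta(t)\ge1+p/2$.*

Thus, for $K>3/2$, Theorem 1 is false with any error bound that vanishes as $\delta\to0$.

**Corollary 1 (Poisson traffic).** *Fix $h$, $0<a<b<L$, $\gamma,\varepsilon>0$ and $0<g\le3e/2$. Compute $\omega$ with $K=g/e$. There are $T,C<\infty$ such that the following holds for all traffic satisfying Assumption 2 with $\eta\lambda=g$, $F(a)\le h-\gamma$ and $F(b)\ge h+\gamma$. For every history and every $t>T$, d-TTL satisfies*

$$\mathbb P\big(|\theta(t)/b-1|>\omega+\varepsilon\big)\le C\eta.$$

**Theorem 3 (Instability under stationary traffic).** *In (2), let $\rho(t,x)=gf(x)$, where $f\ge0$ is bounded and has integral at most $1$. Put $F(x)=\int_0^xf$. Suppose that $F(\theta^*)=h$ with $0<\theta^*<L$, that $f$ is continuous at $\theta^*$, and that*

$$K^*:=g\theta^*f(\theta^*)>\pi/2.$$

*Then there is $\varepsilon_0>0$ such that every fluid solution with a constant history in $[0,\theta^*)$ satisfies the following.*

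1. *$|\theta(t)-\theta^*|\ge\varepsilon_0$ for some $t\ge0$.*
2. *If also $g(1-h)<1$ and $L>\theta^*(1+gh)$, then $\limsup_{t\to\infty}|\theta(t)-\theta^*|\ge\varepsilon_0$.*

*Remark 2.* Take $n$ Poisson objects of rate $1$ and $\eta=g/n$, so that $f(x)=e^{-x}$. Let $L$ be large. For $h=1-1/e$ we have $K^*=g/e$. If $g>\pi e/2$, Part 1 applies. By Lemma 4, the exit time grows without bound as the history approaches $\theta^*$, and the cache follows the fluid solution as $n\to\infty$. So Corollary 1 cannot hold for such $g$ with any bound that vanishes with $\delta$.

For $h=0.9$ and $6.83\le g<10$, Part 2 shows that the fluid TTL started from an empty cache does not converge to $\theta^*$.

**Theorem 4 (Hit rate and size at large gain).** *Start d-TTL from an empty cache.*

1. *Suppose that (A1) and $S_b(I)\ge-\xi$ hold for all bounded intervals $I\subset(0,\infty)$, and that the total weight is infinite. Then the TTL, and hence the normalized size, is at most $b(1+G)+3\xi$. If $L$ exceeds this bound, the hit rate is at least $h$.*
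2. *Let $h=1/4$, $\eta\le1$ and $L\ge\eta\lambda\ge200$. There is a trace of unit-size objects with rate $\lambda$ on which a fixed TTL has hit rate exactly $h$ and normalized size at most $1.1$. On this trace, d-TTL has hit rate at least $h$ and normalized size between $\eta\lambda/110$ and $1.1\eta\lambda+5$.*

**Theorem 5 (w-TTL at every gain).** *In Assumption 1, let $K$ be arbitrary and let $0<\xi<a/2$. Put*

$$a'=a-2\xi,\qquad Z=K(b-a')\ln(b/a'),\qquad T_1=T_0+(L+Z+3\xi)/c.$$

*If the trace is $\xi$-regular on $[t-2T_1-b,\ t]$, then from every initial state w-TTL satisfies*

$$a'\le\theta(t)\le b+Z+3\xi.$$

In the limit $\xi\to0$, w-TTL never undershoots the band, and it overshoots by at most $Ka\delta^2$.

### B. Proof Sketch of Main Results

Complete proofs are in Appendix A. Theorem 1 takes three steps.

1. A sequence of counterexamples yields a bounded path with an infinite past that obeys two differential inequalities.
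2. An undershoot $q$ allows an overshoot of at most $P(q)$, and an overshoot $p$ allows an undershoot of at most $Q(p)$, for explicit functions $P$ and $Q$. The TTL may fall to zero, where (A2) gives no bound on its speed. We handle this by bounding the speed of $\theta^{3/2}$.
3. The composition satisfies $Q(P(q))\le q-q^3/1000$. At $K=3/2$ the linear term is neutral and the quadratic terms cancel, so the cubic term decides.

For Theorem 2, the traffic reveals an error in the TTL only after the cache has filled with wrong stamps. Theorem 3 follows an unstable mode from one extremum to the next. Theorems 4 and 5 are proved directly on traces.

## V. Implementation and Published Measurements

**Choosing the step.** For stationary traffic with unit weights, $K$ is $\eta\lambda$ times the largest slope of the hit rate against $\ln(\text{TTL})$. A step that is safe at one load can therefore be unsafe at a higher one. Alternatively, w-TTL needs only one list ordered by last request, at constant amortized cost per request.

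**The trace of [1].** We ran no experiments, but the published numbers allow a rough comparison. The trace averages $648$ requests per second. The fixed-TTL columns of [1, Table II] give slopes $0.069$, $0.070$, $0.061$ and $0.046$. Reading the step in seconds, we get $K\approx45\eta$ and a threshold near $\eta=0.033$. Table III of [1] reports the following.

| $\eta$ | Estimated $K$ | Hit rate at target 60% | Size at target 60% | Size at target 80% |
|---|---|---|---|---|
| 0.001 | 0.045 | 59.17% | 5.41 GB | 75.27 GB |
| 0.01 | 0.45 | 59.36% | 6.00 GB | 97.67 GB |
| 0.1 | 4.5 | 59.35% | 9.03 GB | 150.56 GB |

The hand-tuned step $0.01$ is the largest of the three that lies below the estimated threshold. This agrees with our results but does not show that the trace caused oscillation. The estimate uses nine-day averages, size also grows below the threshold, and [1] attributes the growth to bursts.

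## VI. Related Work

**Adaptive TTL caches.** The convergence theorem of [1] needs decaying steps, and its limiting equation has no delay. Dehghan et al. [2] and Panigrahy et al. [3] study the stability of timer controllers in models where hit probabilities are the stationary functions of the current timers. Carra et al. [4] observe that delayed updates could affect the convergence of their cost-driven rule. We know of no earlier step size threshold that accounts for the delay caused by stamping.

**Delay equations.** The constants $3/2$ and $\pi/2$ are classical. The first goes back to Myshkis, Wright [6] and Yorke [7]. We borrow three ideas from this literature:

- bounding successive extremes by a one-dimensional map [6], [8];
- pausing the feedback to show that $3/2$ is sharp;
- following the leading mode along a slowly oscillating solution [6].

Yorke's criterion multiplies a bound on the feedback slope by the largest delay. Here the slope can be $K/x$ near $0$ and the delay can be $L$, so that criterion does not give Theorem 1. The new point is that a bound on each switch separately suffices globally, with no loss in the constant.

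Implicitly defined delays also occur in position control by echo. There, Walther [9] finds stable periodic motion, and Bartha and Krisztin [10] prove global stability for small reaction lag. Gain-delay conditions are also familiar in congestion control [11].

**Online calibration.** Update (1) is a quantile tracker. The telescoping argument for the hit rate in Theorem 4 is that of Gibbs and Candès [12]. El Halabi and Brandt [13] treat such updates under a fixed feedback delay.

## VII. Conclusions

On regular non-stationary traffic, the worst-case tracking threshold of constant-step d-TTL is exactly $K=3/2$. At large gain, the algorithm can waste space while still meeting its hit rate target. Evicting by age removes the threshold.

Two questions remain open. The first is the threshold for the two-level algorithm f-TTL of [1]. The second is the exact threshold for stationary traffic, which we have placed in $[3/2,\pi/2]$. The analogous gap for Wright's equation was closed only with computer assistance [14].

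## References

[1] S. Basu, A. Sundarrajan, J. Ghaderi, S. Shakkottai, R. Sitaraman, "Adaptive TTL-based caching for content delivery," arXiv:1704.04448.

[2] M. Dehghan, L. Massoulié, D. Towsley, D. Menasche, Y. C. Tay, "A utility optimization approach to network cache design," arXiv:1601.06838.

[3] N. K. Panigrahy, J. Li, D. Towsley, C. V. Hollot, "Network cache design under stationary requests: exact analysis and Poisson approximation," arXiv:1712.07307.

[4] D. Carra, G. Neglia, P. Michiardi, "Elastic provisioning of cloud caches: a cost-aware TTL approach," arXiv:1802.04696.

[5] P. J. Denning, "The working set model for program behavior," *Commun. ACM* 11, 1968.

[6] E. M. Wright, "A non-linear difference-differential equation," *J. Reine Angew. Math.* 194, 1955.

[7] J. A. Yorke, "Asymptotic stability for one dimensional differential-delay equations," *J. Differential Equations* 7, 1970.

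[8] E. Liz, V. Tkachenko, S. Trofimchuk, "A global stability criterion for scalar functional differential equations," *SIAM J. Math. Anal.* 35, 2003.

[9] H.-O. Walther, "Stable periodic motion of a system with state dependent delay," *Differential Integral Equations* 15, 2002.

[10] F. A. Bartha, T. Krisztin, "Global stability in a system using echo for position control," *Electron. J. Qual. Theory Differ. Equ.*, no. 40, 2018.

[11] R. Johari, D. K. H. Tan, "End-to-end congestion control for the Internet: delays and stability," *IEEE/ACM Trans. Netw.* 9, 2001.

[12] I. Gibbs, E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[13] L. El Halabi, A. Brandt, "Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic," arXiv:2609.07251.

[14] J. B. van den Berg, J. Jaquette, "A proof of Wright's conjecture," *J. Differential Equations* 264, 2018.

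[15] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve, "An explicit formula for the Skorokhod map on $[0,a]$," *Ann. Probab.* 35, 2007.

[16] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

## Appendix A. Proof of Main Results

We use two consequences of (1) throughout. If $\theta>0$ on $I=(s,t]$, the projection at $0$ does not act there, and

$$\theta(t)-\theta(s)\le-S_b(I)+(\text{mass of misses in }I\text{ with gap}\le b).\tag{3}$$

Likewise, if $\theta<L$ on $I$, then

$$\theta(s)-\theta(t)\le S_a(I)+(\text{mass of hits in }I\text{ with gap}>a).\tag{4}$$

### A.1 Limit Paths

**Lemma 1.** *Let $\theta_n$ be d-TTL paths on traces that are $1/n$-regular on windows of length $n$, shifted so that the windows end at $0$. A subsequence converges locally uniformly to a Lipschitz function $\theta:(-\infty,0]\to[0,L]$. For a.e. $t$,*

$$\theta'(t)\le K\int_0^b\mathbb 1\{\theta(t-x)\le x\}\frac{dx}{x},\tag{5}$$

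$$-\theta'(t)\le K\int_a^L\mathbb 1\{\theta(t-x)\ge x\}\frac{dx}{x}.\tag{6}$$

*Moreover, there is no half-line $(-\infty,t]$ on which $\theta>b$ throughout, and none on which $\theta<a$ throughout.*

*Proof.* By (A1), $|\theta_n(t)-\theta_n(s)|\le G|t-s|+1/n$ on the window. The Arzelà–Ascoli argument gives the subsequence.

On $\{\theta=0\}$ we have $\theta'=0$ a.e., so (5) holds there. Suppose that $\theta>0$ on $[s,t]$. Choose $x_0\in(0,b)$ with $\theta>x_0$ on $[s-x_0,t]$. For large $n$, (3) applies on $(s,t]$, and every request there with gap at most $x_0$ hits. Consider the compact set

$$\mathcal C=\{(u,x)\in[s,t]\times[x_0,b]:\ \theta(u-x)\le x\}.$$

Fix a finite rectangular grid on $[s,t]\times[x_0,b]$. By uniform convergence, for large $n$ each miss counted in (3) lies in a cell whose closure meets $\mathcal C$. Apply (A2) to these cells and (A3) to $S_b$. Letting $n\to\infty$ and then refining the grid gives

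$$\theta(t)-\theta(s)\le K\iint_{\mathcal C}\frac{du\,dx}{x}.$$

Lebesgue differentiation yields (5). The same argument with (4), on intervals where $\theta<L$, yields (6).

Suppose that $\theta>b$ on $(-\infty,t]$. On any $(s,t]$, for large $n$, no request with gap at most $b$ misses. Then (3) and (A3) give $\theta(t)-\theta(s)\le-c(t-s-T_0)^+$. This contradicts boundedness as $s\to-\infty$. The case $\theta<a$ follows in the same way from (4). ∎

### A.2 Overshoot and Undershoot

For $p>-1$, define

$$\Lambda(p)=\int_0^1(1+p)^s\,ds=\frac{p}{\ln(1+p)},\qquad Q(p)=1+\tfrac32p-\Lambda(p).$$

Differentiating under the integral shows that $\Lambda'>0$, $\Lambda''<0$ and $\Lambda'''>0$. The second-order Taylor polynomial of $\Lambda$ at $0$ is $1+p/2-p^2/12$. Hence $Q$ is convex and $Q(0)=0$. Also, for $p\ge0$ and $0\le q<1$,

$$1\le Q'(p)\le\tfrac32,\qquad Q(p)\le p+\frac{p^2}{12},\qquad\Lambda(-q)\le1-\frac q2-\frac{q^2}{12}.\tag{7}$$

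For $0<q<1$, put $m=-\ln(1-q)$ and $V=3m/2$, and define

$$P(q)=\min\left\{0.85,\ \frac32\int_{1-q}^1\Big(1-\frac{1-x}{Vx}\Big)^+dx\right\}.$$

Set $P(1)=0.85$.

**Lemma 2.** *Let $\theta$ be as in Lemma 1, with $r:=2K/3\le1$. Put $U=\max(b,\sup\theta)$ and $D=\min(a,\inf\theta)$. Then*

$$U/b-1\le rP(1-D/b),\qquad 1-D/a\le rQ(U/a-1).$$

*Proof.* Inequalities (5) and (6) keep their form when time and TTL are rescaled by the same factor.

**Overshoot.** Rescale so that $b=1$. Suppose that $\theta$ always needs time at least $\tau(x)$ to climb from a value at most $x$ to the value $1$.

Let $\theta(t)>1$. By Lemma 1, there is a last time $t_0<t$ with $\theta(t_0)=1$. For $u\in[t_0,t]$ and $x<1$, the inequality $\theta(u-x)\le x$ forces $x\ge D$ and $u-x\le t_0-\tau(x)$. Integrating (5) over $u$ gives

$$\theta(t)-1\le K\int_D^1(x-\tau(x))^+\frac{dx}{x}.\tag{8}$$

If $D>0$, put $q=1-D$. Then (5) gives $\theta'\le V$, so we may take $\tau(x)=(1-x)/V$. This gives the integral bound in the definition of $P$.

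**A bound that is uniform in $D$.** The function $\psi=\min(\theta,1)^{3/2}$ is Lipschitz. Let $B=\operatorname{ess\,sup}\psi'$. We claim that $B\le4.2$.

Suppose not. At a.e. $t$ with $\psi'(t)>0$, we have $0<\theta(t)<1$. Define $z>0$ by $z^{3/2}+Bz=\psi(t)$. Then $z<1/4$, so $\psi(t)\le(B+\frac12)z$. If $\theta(t-x)\le x\le1$, then $\psi(t)\le x^{3/2}+Bx$, and hence $x\ge z$. Now (5) gives

$$\psi'(t)=\tfrac32\psi(t)^{1/3}\theta'(t)\le\tfrac94\big(B+\tfrac12\big)^{1/3}z^{1/3}\ln\frac1z\le\frac{27}{4e}\big(B+\tfrac12\big)^{1/3}.$$

Thus $B^3/(B+\frac12)\le(27/(4e))^3<15.4$. The left side is increasing in $B$ and exceeds $15.7$ at $B=4.2$. This proves the claim.

We may therefore use $\tau(x)=(1-x^{3/2})/4.2$ in (8). The integrand is then $j^+$, where $j(x)=1-(1-x^{3/2})/(4.2x)$. This function is increasing, and $j(0.21)<0<j(0.22)<0.03$. Also,

$$\int_{0.22}^1j=0.78-\frac{\ln(1/0.22)-\frac23(1-0.22^{3/2})}{4.2}<0.562.$$

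So $\frac32\int_0^1j^+<\frac32(0.562+0.0003)<0.85$. This completes the first inequality.

**Undershoot.** Rescale so that $a=1$, and put $M=\ln U$. By (6), $-\theta'\le3M/2$. Let $\theta(t)<1$, and let $t_0<t$ be the last time with $\theta(t_0)=1$. For $u\in[t_0,t]$ and $x>1$, the inequality $\theta(u-x)\ge x$ forces $x\le U$ and $u-x\le t_0-2(x-1)/(3M)$. Integrating (6) gives

$$1-\theta(t)\le K\int_1^U\Big(1-\frac{2(x-1)}{3Mx}\Big)dx=rQ(U-1).$$

No positive part is needed here, because $1-1/x\le\ln x\le M$. ∎

**Lemma 3.** *For $0<q\le1$, we have $Q(P(q))\le q-q^3/1000$.*

*Proof.* Let $m=-\ln(1-q)\in(0,\infty]$. We will use $Q(0.85)=0.89330\ldots<1.051\times0.85$.

**Case $m\le3/4$.** The inequality $e^m\le1+3m/2$ holds at $m=0$ and $m=3/4$, and so between them by convexity. Hence $1-q\ge1/(1+V)$, and the positive part in $P$ can be dropped. Integrating and using (7),

$$P(q)\le\tfrac32q-1+\Lambda(-q)\le q-q^2/12.$$

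By (7) again, $Q(P(q))\le q-q^3/72+q^4/1728\le q-q^3/1000$.

**Case $3/4\le m\le9/4$.** The integrand in $P$ vanishes below $1/(1+V)$. Integrating from that point gives $P(q)\le\frac32-\ln(1+\frac32m)/m$. This is at most $0.95q$ provided that

$$R(m):=0.95\,m(1-e^{-m})-\tfrac32m+\ln(1+\tfrac32m)\ge0.$$

The sign of $R''$ is that of

$$0.95(2-m)e^{-m}(1+\tfrac32m)^2-\tfrac94.$$

The product in this expression is nonpositive for $m\ge2$. On $[3/4,2)$, its logarithmic derivative is at most $-0.8-1+3/2.125<0$. So $R''$ changes sign at most once on our interval, from positive to negative.

Since $R'(3/4)>0.04$, the function $R$ first increases and then possibly decreases. Its minimum is therefore at an endpoint. We have $R(3/4)>0.004$ and $R(9/4)>0.013$, so $P(q)\le0.95q$.

By convexity of $Q$ on $[0,0.85]$,

$$Q(P(q))\le1.051\times0.95\,q<0.999\,q\le q-q^3/1000.$$

**Case $m\ge9/4$.** Here $q>0.8946$, so $Q(P(q))\le Q(0.85)<q-0.001$. ∎

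**Proof of Theorem 1.** If the theorem fails, Lemma 1 gives a limit path with $|\theta(0)/b-1|\ge\omega+\varepsilon$. Put $p=U/b-1$ and $q=1-D/b\in(0,1]$. By Lemmas 2 and 3 and the convexity of $Q$, we have $p\le0.85$ and

$$p\le Q(p)\le rQ(P(q))\le r(q-q^3/1000).$$

Also, $U/a-1=p+\delta(1+p)\le p+1.85\delta$ and $q\le\delta+1-D/a$. Lemma 2 and $Q'\le3/2$ now give

$$q\le\delta+rQ(p+1.85\delta)\le4\delta+r^2(q-q^3/1000).$$

That is, $(1-r^2)q+r^2q^3/1000\le4\delta$. The left side is at least $(1-r^2)q$. It is also at least $q^3/1000$. Hence $p\le q\le\omega$, which is a contradiction. ∎

### A.3 Poisson Traffic and the Fluid Limit

**Proof of Corollary 1.** We have $\mathbb EN(I)=g|I|$ and $\mathbb EN(I,(0,x])=g|I|F(x)$. Since $ue^{-u}\le1/e$, we also have $xF'(x)\le1/e$. So the means satisfy Assumption 1 with $G=g$, $K=g/e$, $c=g\gamma$, $T_0=0$ and zero slack. Take $\xi$ and $T$ from Theorem 1.

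The Poincaré inequality [16, Ch. 18] bounds the variance of a square-integrable Poisson functional by the expected squared effect of adding one point, integrated against the intensity. For $x\le L$, one added request changes $N(I,(0,x])$ by at most $2\eta$. It has no effect unless it falls in an interval of length $|I|+L$. Hence

$$\operatorname{Var}N(I,(0,x])\le4\eta g(|I|+L),\qquad\operatorname{Var}N(I)=\eta g|I|.$$

Cut $[t-T,t]$ into $k$ equal pieces, and cut $[0,L]$ into $k$ pieces with equal increments of $F$. The counts are monotone in $I$ and $x$. So their largest deviation from the mean is at most the largest deviation on this grid plus $3gT/k$. Choose $k\ge12gT/\xi$.

Chebyshev's inequality and a union bound show that all deviations are at most $\xi/2$, except with probability at most $C\eta$. The trace is then $\xi$-regular on $[t-T,t]$, and Theorem 1 applies. ∎

**Lemma 4.** *Let $\rho$ be bounded. For each constant history, (2) has a unique solution, which depends continuously on that constant on bounded time intervals. Suppose that a sequence of traces and steps satisfies*

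$$N(I)\to g|I|,\qquad N(I,(0,x])\to\int_I\int_0^x\rho$$

*in probability, for all bounded intervals $I\subset(0,\infty)$ and all $x\le L$. Then the d-TTL paths with this history converge to the solution, locally uniformly in probability.*

*Proof.* The Skorokhod reflection map $\Gamma$ on $[0,L]$ is Lipschitz in the uniform norm [15]. Equation (2) means $\theta=\Gamma(\theta(0)+\int_0^\cdot\Phi)$. For two paths, a change of variables gives

$$\int_0^t|\Phi_1-\Phi_2|\le\|\rho\|_\infty\int_{-L}^t|\theta_1-\theta_2|.$$

Picard iteration and Gronwall's inequality give existence, uniqueness and continuous dependence.

Any subsequence of traces has a further subsequence along which the counts converge almost surely for rational endpoints, and hence everywhere by monotonicity. As in Lemma 1, the paths then have Lipschitz limit points.

For any such limit $\theta$, the set $\{(t,x):x=\theta(t-x)\}$ is a sheared graph and has Lebesgue measure zero. So the mass of hits up to time $t$ converges to $\int_0^t(hg-\Phi)$. The convergence is locally uniform, by monotonicity. Recursion (1) is $\Gamma$ applied to the unprojected sums, so $\theta$ solves (2). Uniqueness completes the proof. ∎

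### A.4 Sharpness

**Proof of Theorem 2.** For small $p>0$, put $D=1-p$, $U=1+p$ and

$$k_+=\frac{1+p-\Lambda(-p)}p,\quad k_-=\frac{\Lambda(p)-1+p}p,\quad V_+=k_+\ln\frac1D,\quad V_-=k_-\ln U.$$

As $p\to0$, we have $k_\pm\to3/2$ and $p/V_\pm\to2/3$. Fix $p\le1/4$ such that $k_\pm\le K$, $V_\pm\le1$ and $p/V_\pm\le3/4$.

**Fluid traffic.** Take $g=8$, so that $hg=2$. Let $\rho=0$ until time $D/2$. During this warm-up, $\theta(t)=2t$ rises to $D$. After it, alternate two phases of length $4$, beginning with a rise. With $J=[e^{-2}/6,\ 1/6]$, they are as follows.

- *Rise:* $\rho=k_+/x$ on $(D,1]$, and $\rho=(1-V_+/2)/x$ on $J$.
- *Fall:* $\rho=k_-/x$ on $(1,U]$, and $\rho=1/x$ on $J$.

Elsewhere $\rho=0$. In both phases, $x\rho\le K$ and $\int_0^1\rho\,dx=hg$. So the TTL $1$ is exactly right at every instant.

For $a<1<b$, the quantities $S_b$ and $-S_a$ accrue at nonnegative rates, and each gains a fixed positive amount in every period. After the warm-up, Assumption 1 therefore holds for the fluid traffic with zero slack, $G=T_0=8$ and some $c>0$.

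**Fluid solution.** Gaps in $J$ always hit along the path described below, since the relevant stamps are at least $D-1/3>1/6$. Measure time from the start of each phase.

A rise starts from $\theta=D$, with $\theta\le D$ over the preceding unit of time. The TTL is nondecreasing, and its speed is $V_+$ at least until time $D$. It passes each level $x\in(D,1]$ at time $(x-D)/V_+\le D$. So gap $x$ misses for a duration $x+(x-D)/V_+\le2$. From time $2$ on, the TTL equals

$$D+\int_D^1\frac{k_+}x\Big(x+\frac{x-D}{V_+}\Big)dx=k_+p+\Lambda(-p)=U.$$

A fall thus starts with $\theta=U$ over the preceding two units of time. The TTL is nonincreasing, and its speed is $V_-$ at least until time $1$. Gap $x\in(1,U]$ hits for a duration $x+(U-x)/V_-\le2$. From time $2$ on, the TTL equals

$$U-\int_1^U\frac{k_-}x\Big(x+\frac{U-x}{V_-}\Big)dx=\Lambda(p)-k_-p=D.$$

The cycle therefore repeats forever.

**Realization by traces.** Sample points $(t,x)$ from a Poisson process with intensity $\rho/\eta$. For each point, request a fresh object at times $t-x$ and $t$. The first requests have rate at most $(2+V_++V_-)/\eta\le4/\eta$, and so do the second requests. Add a Poisson stream of objects requested only once, bringing the total rate to $8/\eta$.

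Choose $t>T+1$ at which the fluid solution equals $U$, and let $\eta\to0$. By the law of large numbers and monotonicity, the counts converge uniformly on $(0,t]$. With probability tending to one, the trace is $\xi$-regular on $[t-T,t]$ and, by Lemma 4, $\theta(t)\ge1+p/2$. ∎

### A.5 Instability under Stationary Traffic

**Proof of Theorem 3.** Rescale so that $\theta^*=1$. Put $y=\theta-1$ and $\varphi(y)=g(F(1+y)-h)$. The function $\varphi$ is nondecreasing and Lipschitz, it has the sign of $y$, and $\varphi(y)=K^*y+o(y)$.

We choose $\varepsilon_0$ small below. Suppose that Part 1 or Part 2 fails. In either case, $|y|<\varepsilon_0$ eventually.

**Reduction to one delay.** We first check that $\inf\theta'>-1$ and $\theta<L$. In Part 1, $|y|<\varepsilon_0$ at all times, so $|\theta'|=O(\varepsilon_0)$ and both claims follow. In Part 2, $-g(1-h)\le\theta'\le gh$. Moreover, $\Phi(t)\le0$ whenever $\theta\ge1$ on $[t-1,t]$, so $\theta\le1+gh<L$.

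The expiry map $E(s)=s+\theta(s)$ is therefore an increasing homeomorphism of $\mathbb R$. Let $\sigma$ be its inverse. Then $\theta(t-x)\ge x$ holds exactly when $x\le t-\sigma(t)=\theta(\sigma(t))$. If $\theta(t)=0$, then $\Phi(t)=gh>0$, so reflection at $0$ does not act either. Thus

$$y'(t)=-\varphi(y(\sigma(t))),\qquad t-\sigma(t)=1+y(\sigma(t)),\qquad t>0.$$

**Zeros.** Suppose that $y$ has a fixed strict sign from some time on. Then $|y|$ is eventually decreasing, and its limit must be $0$. For large $t$, we have $|y'|\ge|\varphi(y(t))|$ on $[t,E(t)]$. So $|y|$ drops there by at least $(K^*-o(1))|y(t)|>|y(t)|$, which is impossible.

At a zero $z$ of $y$, we have $\sigma(z+1)=z$. Starting from the negative history, induction now gives zeros $z_1<z_2<\cdots$ with $z_{k+1}>z_k+1$. The sign of $y$ changes at each of them. The function $|y|$ increases on $[z_k,z_k+1]$ and decreases on $[z_k+1,z_{k+1}]$. Put $t_k=z_k+1$ and $y_k=|y(t_k)|>0$.

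**Growth.** Let $d(t)=y'(t)+K^*y(t-1)$. For $t\in[t_k,t_{k+1}]$, both $t-1$ and $\sigma(t)$ lie in $[z_k,z_{k+1}]$, and they differ by at most $y_k$. For large $k$, $|y'|=O(\varepsilon_0)$ on that interval. Hence $|d(t)|\le\kappa y_k$, where $\kappa\to0$ as $\varepsilon_0\to0$.

Since $K^*>\pi/2$, the equation $\zeta e^\zeta=-K^*$ has a root $\zeta=\mu+i\nu$ with $\mu>0$ and $\pi/2<\nu<\pi$. Indeed, put $\mu=-\nu\cot\nu$. Then $-\zeta e^\zeta=\nu e^\mu/\sin\nu$, which runs from $\pi/2$ to $\infty$. Define

$$H(t)=y(t)+\zeta\int_{t-1}^te^{\zeta(t-s)}y(s)\,ds.$$

Differentiation gives $H'=\zeta H+d$. Integration by parts gives $H(t_k)=\int_0^1e^{\zeta s}y'(t_k-s)\,ds$. Here $y'$ has one sign, so $|H(t_k)|\ge y_k\cos(\nu/2)>0$.

Choose $\varepsilon_0$ so small that $\kappa\le\frac12\mu\cos(\nu/2)$. With $\Delta=t_{k+1}-t_k>1$, for all large $k$,

$$|H(t_{k+1})|\ge e^{\mu\Delta}|H(t_k)|-\kappa y_k\frac{e^{\mu\Delta}-1}{\mu}\ge\frac{1+e^\mu}2|H(t_k)|.$$

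So $H$ is unbounded, although $y$ is bounded. This is a contradiction. ∎

### A.6 Large Gain

**Proof of Theorem 4.** *Part 1.* Let $\theta(t)>b$, and let $s\le t$ be the time of the last jump from $[0,b]$ to a value above $b$. Then $\theta(s)\le b+\xi$. Every miss in $(s,t]$ with gap at most $b$ occurs by time $s+b$. So (3) gives $\theta(t)\le b+Gb+3\xi$.

If $L$ exceeds this bound, the projection at $L$ never acts. Then

$$\eta\sum_{0<A(l)\le t}w(l)(h-Y(l))\le\theta(t)\le L.$$

Dividing by the total mass up to time $t$ gives the claim on the hit rate.

*Part 2.* Place requests at the times $l/\lambda$, $l\in\mathbb Z$. Choose an odd $n\in[\lambda+2,\ 1.1\lambda-2]$. Request object $j\in\mathbb Z$ exactly twice, at $l=2j$ and at $l=2j+n+2(-1)^j$.

First and second requests alternate, and all finite gaps lie in $[1,1.1]$. The fixed TTL $n/\lambda\le1.1$ has hit rate exactly $1/4$. Part 1 with $b=1.1$, $G=\eta\lambda$ and $\xi=1$ gives the upper bound on the size.

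Put $u=\eta\lambda/4\ge50$. Over an interval of length $\tau$ in which $L$ is not reached, (1) gives three facts.

- The TTL changes by at most $u\tau+1$.
- If all requests miss, it rises by at least $u\tau-1$.
- If all second requests hit and $0$ is not reached, it falls by at least $u\tau-1$.

Call $s$ a *reset* if $\theta\le1/4$ on $[s,s+0.9]$. The time $s=-1$ is a reset. Given a reset $s$, all requests in $[s+1.1,s+1.9]$ miss. Also, $\theta\le1.7u+2<L$ on $[s,s+2.6]$. Therefore

$$\theta(t)\ge u\,(0.8-|t-s-1.9|)-2\quad\text{on }[s+1.1,\ s+2.6].\tag{9}$$

In particular, $\theta\ge3$ on $[s+1.2,s+2.6]$.

Let $s_1$ be the first time after $s+1.2$ at which $\theta<1.1$. All second requests in $[s+2.3,\ s_1+1)$ hit. So $s_1$ is finite, and $\theta$ next reaches $0$ at a time $s'\le s_1+2.1/u<s_1+0.1$. Since $\theta(s+2.3)\le1.4u+2$, we have $s+2.6<s'\le s+3.8$, and $L$ is not reached.

All second requests in $[s',s'+0.9]$ hit, so $s'$ is again a reset. By induction, $L$ is never reached. The hit rate is then at least $h$, as in Part 1.

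In each cycle, at least $0.39\lambda$ second requests fall in $[s+1.5,s+2.3]$. By (9), each is stamped with at least $0.36u$. These objects are never requested again, so each is stored for its full TTL. The normalized size is thus at least $0.39\times0.36\,u/3.8\ge\eta\lambda/110$. ∎

### A.7 Window TTL

**Proof of Theorem 5.** *Lower bound.* Let $v\in[t-T_1-b,\ t]$ with $\theta(v)<a$. Let $s$ be the earliest time in $[v-T_1,v]$ such that $\theta<a$ on $[s,v]$. Under w-TTL, the gap of a hit is at most the TTL just before the request. So no request in $(s,v]$ with gap above $a$ hits. By (4) and (A3),

$$\theta(v)-\theta(s)\ge c(v-s-T_0)^+-\xi.$$

If $s=v-T_1$, the right side exceeds $L$, which is impossible. So $\theta$ jumped below $a$ at time $s$, and $\theta(s)\ge a-\xi$. Hence $\theta(v)\ge a'$. We conclude that $\theta\ge a'$ on $[t-T_1-b,\ t]$.

*Upper bound.* Let $\theta(t)>b$, and let $s$ be the earliest time in $[t-T_1,t]$ such that $\theta>b$ on $[s,t]$. Consider a miss at time $v\in(s,t]$ with gap $x\le b$. Its object must have been evicted during $[s-b,s)$, at an age above $a'$. Thus $s-(v-x)>a'$, which gives $x>a'$ and $v<s+b-a'$.

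By (A2), these misses have mass at most $Z+\xi$. By (3) and (A3),

$$\theta(t)-\theta(s)\le Z+2\xi-c(t-s-T_0)^+.$$

If $s=t-T_1$, the right side is below $-L$, which is impossible. So $\theta$ jumped above $b$ at time $s$, and $\theta(s)\le b+\xi$. Hence $\theta(t)\le b+Z+3\xi$. ∎
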